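# A short proof that the solution of an optimal recovery problem has compact support

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J30, 41A44, 62G08.

*Key words and phrases.* Optimal recovery, Hölder class, optimal kernel, compact support, Fuller problem.

**Abstract.** Leonov's theorem states that the extremal function which determines optimal kernels for univariate Hölder classes is unique and compactly supported. We give an elementary proof for every smoothness $\beta>0$, on the line and on the half-line. Compactness of the support follows from a single comparison, in which the tail of the solution is replaced by a cut-off Taylor polynomial at a suitably chosen point.

## 1. INTRODUCTION

Several exact constants of nonparametric statistics come from one deterministic extremal problem. Let $\beta=m+\alpha$, where $m\ge0$ is an integer and $0<\alpha\le1$. For a closed interval $J$, bounded or not, put

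$$\Sigma_J=\{f\in C^m(J):\ |f^{(m)}(t)-f^{(m)}(s)|\le|t-s|^\alpha\ \text{ for all } s,t\in J\}.$$

Korostelev (1993), for $\beta\le1$, and Donoho (1994), for larger $\beta$, found asymptotically minimax estimators of a Hölder function under sup-norm loss. Their kernels are built from the solution $g^*$ of the optimal recovery problem

$$g(0)\to\sup,\qquad g\in\Sigma_{\mathbb R},\quad \int_{\mathbb R}g^2\le1. \tag{1}$$

A change of scale (see Section 4) turns (1) into

$$\int_{\mathbb R}x^2\to\inf,\qquad x\in\Sigma_{\mathbb R},\quad x(0)=1. \tag{2}$$

For $\beta\le1$ the minimizer is $(1-|t|^\beta)_+$. For $\beta>1$, its existence, uniqueness and compact support are the subject of Leonov (1995, 1997). The result remains in use in sharp estimation and testing; see Gaïffas (2005) and Brutsche and Riepl (2026).

Our purpose is to give a simpler proof of Leonov's theorem. It rests on two elementary lemmas about Hölder functions, neither of which involves optimization. It needs no controllability estimate, no value function, no continuous dependence on initial data and no iteration. Integer and non-integer $\beta$ are treated together.

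Section 2 formulates the problem in a form that includes all of Leonov's versions, and discusses earlier arguments. Section 3 contains the proof. Section 4 returns to problem (1) and to kernel estimation.

## 2. REMARKS ON THE HALF-LINE PROBLEM AND EARLIER PROOFS

Let $I$ be either $\mathbb R$ or $[0,\infty)$, and let $\mathcal Y\subset\mathbb R^{m+1}$ be non-empty, closed and convex. We study the problem

$$\|x\|^2=\int_I x^2\to\inf,\qquad x\in\Sigma_I,\quad (x(0),x'(0),\dots,x^{(m)}(0))\in\mathcal Y. \tag{3}$$

Write $Y=(y_0,\dots,y_m)$. Three cases are of interest.

(a) $I=\mathbb R$ and $\mathcal Y=\{y_0=1\}$. This is problem (2).

(b) $I=[0,\infty)$ and $\mathcal Y$ consists of one arbitrary point $Y$. This is the problem of Theorems 1 and 2 in Leonov (1995).

(c) $I=[0,\infty)$ and $\mathcal Y=\{y_0=1,\ y_j=0\text{ for odd }j\}$. This is the problem of his main result, Theorem 3.

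For $\beta=2$, case (c) was solved by Fuller (1960). The solution consists of infinitely many parabolic arcs of finite total length. Zelikin and Borisov (1991) proved finite arrival time for a class of convex control problems, and Leonov adapted their method to (b). He shows that the minimal value is a homogeneous, convex and continuous function of $Y$, and that the minimizer depends continuously on $Y$. A compactness argument then bounds the time needed to halve the value, and these times are summed in a geometric series. A further minimization over $Y$ gives (c). Finite support and chattering on the half-line, for functions with a Hölder derivative, were later studied by Zelikin (2002). (Our comparison is with Leonov's 1995 preprint. We have not consulted the full text of the 1997 journal version or of Zelikin's paper.)

Summing the halving times requires that a tail of a minimizer be optimal for its own initial data. For integer $\beta$ this follows by concatenating admissible functions. For $\alpha<1$ it needs an additional argument, which we do not find in the preprint, because the Hölder condition is not local. For example, $\operatorname{sign}(t)|t|^\alpha$ has Hölder constant $1$ on each half-line, but $2^{1-\alpha}$ on the line. The same example shows that, for odd $m$, even reflection can lead out of $\Sigma_{\mathbb R}$. We therefore verify the Hölder condition across the junction (Lemma 2), and we treat (a) directly rather than deduce it from (c).

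Some of our ingredients are familiar. The change of scale appears in Zelikin and Borisov (1991), Donoho (1994) and Leonov (1995). Tail integrals are used to prove compact support in energy methods such as that of Bernis (1984). The idea that a suitable root of a homogeneous Lyapunov function decreases at a linear rate is standard in finite-time stability; see Bhat and Bernstein (2005). Weng, Chitour and Mason (2026, Theorem 14) apply this idea to the remaining cost for a chain of integrators. Their argument uses optimality of tails and a running cost that is positive definite in the whole state, so it does not cover (3). In place of a differential inequality we examine one extremal point, in the spirit of F. Riesz's rising sun lemma and of point selection in blow-up arguments.

## 3. MAIN RESULTS

The proof has three steps.

(A) The $L_2$-norm of a Hölder function controls its derivatives (Lemma 1). This gives existence (Theorem 1).

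(B) A Hölder function that is small to the left of a point can be continued to the right with small $L_2$-norm (Lemma 2).

(C) If the support of the solution were too long, then at some point this continuation would have smaller norm than the actual tail (Theorem 2).

Fix $\beta>0$ and put $p=2\beta+1$. For $r>0$ let

$$f_{a,r}(t)=r^{-\beta}f(a+rt). \tag{4}$$

On corresponding intervals, this change of scale preserves the Hölder constant of the $m$-th derivative. It divides the $j$-th derivative by $r^{\beta-j}$ and the integral of the square by $r^p$.

Fix also a function $\chi\in C^\infty(\mathbb R)$ that equals $1$ near $0$ and vanishes for $|t|\ge1$. Put $\chi_j(t)=\chi(t)t^j/j!$.

**LEMMA 1.** *There is a constant $A=A(\beta)$ such that, if $f\in\Sigma_J$, $0<r\le|J|$ and $\int_Jf^2\le r^p$, then*

$$|f^{(j)}(t)|\le Ar^{\beta-j},\qquad t\in J,\quad 0\le j\le m.$$

*Proof.* Every point of $J$ lies in a subinterval of length $r$. By (4) we may therefore assume that $J=[0,1]$ and $r=1$. Let $Q$ be the Taylor polynomial of $f$ of order $m$ at $0$. The bound $|f^{(j)}-Q^{(j)}|\le1$ holds on $[0,1]$ for $j=m$ by the Hölder condition, and for $j<m$ by integration. In particular, $\|Q\|_{L_2[0,1]}\le2$. All norms on the polynomials of degree at most $m$ are equivalent. Hence $Q,\dots,Q^{(m)}$ are bounded on $[0,1]$ by a constant depending only on $m$, and so are $f,\dots,f^{(m)}$. □

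**THEOREM 1.** *Problem (3) has a finite infimum, which is attained by exactly one function.*

*Proof.* Take $Y\in\mathcal Y$ and put

$$w(t)=\sum_{j=0}^m y_jR^j\chi_j(t/R). \tag{5}$$

This function has compact support, and $w^{(j)}(0)=y_j$ for $j\le m$. Its rescaling is $w_{0,R}=\sum_j y_jR^{j-\beta}\chi_j$, whose coefficients tend to $0$ as $R\to\infty$. Thus $w\in\Sigma_{\mathbb R}$ for large $R$, and the infimum is finite.

By Lemma 1 with $J=I$, the derivatives of orders $0,\dots,m$ are uniformly bounded along a minimizing sequence. Together with the Hölder condition, this makes them equicontinuous. By the Arzelà–Ascoli theorem, a subsequence converges in $C^m$ on every compact subinterval of $I$. The limit satisfies the constraints, and it is a minimizer by Fatou's lemma. It is unique because the constraints are convex and $\|x\|^2$ is strictly convex. □

**LEMMA 2.** *There is a constant $\varepsilon=\varepsilon(\beta)>0$ with the following property. Let $J\supset[-1,0]$ be a closed interval with right endpoint $0$, and let $f\in\Sigma_J$ satisfy*

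$$|f^{(j)}(0)|\le\varepsilon\quad(0\le j\le m),\qquad |f^{(m)}(s)|\le\varepsilon|s|^\alpha\quad(s\in J,\ s\le-1). \tag{6}$$

*Then $f$ has a continuation $\tilde f\in\Sigma_{J\cup[0,\infty)}$ with $\int_0^\infty\tilde f^{\,2}<1$.*

*Proof.* For $t>0$ put $\tilde f(t)=\sum_{j=0}^m f^{(j)}(0)\chi_j(t)$. This continuation is of class $C^m$ and vanishes on $[1,\infty)$. The $\chi_j$ are fixed smooth functions with compact support, so we can choose $\varepsilon=\varepsilon(\beta)\le1/2$ such that (6) implies

$$|\tilde f^{(k)}(t)|\le\alpha/2,\qquad t>0,\quad 0\le k\le m+1.$$

In particular, $\int_0^\infty\tilde f^{\,2}\le1/4$.

Let $u=\tilde f^{(m)}$. It remains to show that $|u(t)-u(s)|\le(t-s)^\alpha$ when $s<t$ and $t>0$. Since $u=0$ on $[1,\infty)$, it suffices to consider $t\le1$. Then

$$|u(t)-u(s)|\le\begin{cases}t-s, & 0\le s<t,\\ |s|^\alpha+\alpha t/2, & -1\le s<0,\\ |s|^\alpha/2+1/2, & s<-1.\end{cases}$$

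The first bound is at most $(t-s)^\alpha$ because $t-s\le1$. The second is at most $(|s|+t)^\alpha$ because the derivative of $z^\alpha$ is at least $\alpha/2$ on $(0,2]$. The third is at most $|s|^\alpha\le(t-s)^\alpha$. □

**THEOREM 2.** *There is a constant $C=C(\beta)$ such that the solution $x$ of (3) vanishes at every $t\in I$ with*

$$|t|\ge C\,\|x\|^{2/(2\beta+1)}.$$

*Proof.* Choose $\delta\in(0,1]$ with $A\delta^\alpha\le\varepsilon$, and put $\kappa=\delta^p/(p2^{p-1})\le1$ and $C=1+1/\kappa$. Let

$$H=\|x\|^{2/p},\qquad T=CH,\qquad h(t)=\Big(\int_t^\infty x^2\Big)^{1/p},\quad t\in I.$$

The function $h$ is continuous and non-increasing, and $0\le h\le H$. Suppose that $h(T)>0$.

Let $a$ be a point at which

$$h(t)+\kappa t\quad\text{attains its maximum over } t\in I,\ t\le T. \tag{7}$$

Such a point exists also for $I=\mathbb R$, since the function tends to $-\infty$ as $t\to-\infty$. Put $r=h(a)$, so that $0<h(T)\le r\le H$. Comparison with $t=T$ gives $H+\kappa a\ge\kappa T=H+\kappa H$. Hence $a\ge H\ge r>0$.

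Consider $f=x_{a,r}$. Its domain contains $[-1,\infty)$, and

$$\int_0^\infty f^2=r^{-p}h(a)^p=1.$$

Let $\ell\ge1$ be such that $-\ell$ belongs to this domain. By (7) we have $h(a-r\ell)\le r(1+\kappa\ell)$. Therefore

$$\int_{-\ell}^0f^2\le(1+\kappa\ell)^p-1\le p\kappa\ell\,(2\ell)^{p-1}=(\delta\ell)^p.$$

Apply Lemma 1 on $[-\ell,0]$, with $\delta\ell$ in place of $r$. Since $\beta-j\ge\alpha$, it gives

$$|f^{(j)}|\le A(\delta\ell)^{\beta-j}\le\varepsilon\ell^{\beta-j}\quad\text{on }[-\ell,0],\qquad 0\le j\le m.$$

Taking $\ell=1$, and then $j=m$ and $\ell=|s|$, we obtain both conditions in (6).

By Lemma 2 we can change $f$ on $(0,\infty)$ so that the Hölder condition is preserved on the whole domain and $\int_0^\infty f^2$ becomes smaller than $1$. Undoing the change of scale gives a function in $\Sigma_I$ of smaller norm than $x$. It coincides with $x$ for $t\le a$, so it has the same derivatives at $0$. This contradicts the minimality of $x$.

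Thus $h(T)=0$, that is, $x=0$ on $[T,\infty)$. If $I=\mathbb R$, the same argument applies to $x(-t)$, which solves (3) with the signs of the odd coordinates of $\mathcal Y$ reversed. □

**THEOREM 3 (Leonov).** *For every $\beta>0$, each of the problems (a), (b), (c) has a unique solution, and this solution has compact support. The solution $x_*$ of (a) is even.*

*Proof.* All three are cases of (3), so Theorems 1 and 2 apply. In case (a), $x_*(-t)$ is also a solution and hence equals $x_*(t)$. □

*Remark.* Leonov (1995, Remark 2) raises the question of estimating the right endpoint $T^*(Y)$ of the support in case (b). The proof above determines it up to a constant factor. For $Y\ne0$ put $\rho(Y)=\max_j|y_j|^{1/(\beta-j)}$. Then

$$\rho(Y)\le T^*(Y)\le C_1(\beta)\,\rho(Y).$$

For the lower bound, write $T^*=T^*(Y)$. The Hölder condition gives $|x^{(m)}|\le(T^*)^\alpha$ on $[0,T^*]$, and integration from $T^*$ gives $|y_j|\le(T^*)^{\beta-j}$.

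For the upper bound, take $R=M\rho(Y)$ in (5), with $M\ge1$. The coefficients of $w_{0,R}$ are at most $M^{-\alpha}$ in absolute value. For a sufficiently large $M=M(\beta)$ we thus have $w_{0,R}\in\Sigma_{\mathbb R}$ and $\|w_{0,R}\|\le1$. Hence $\|x\|^2\le\|w\|^2\le R^p$, and Theorem 2 yields $T^*\le CR$.

## 4. APPLICATIONS TO OPTIMAL RECOVERY AND REGRESSION ESTIMATION

**Optimal recovery.** For completeness we recall the scaling argument of Donoho (1994) that leads from (2) back to (1). Let $H=\|x_*\|^{2/p}>0$ and

$$g^*(t)=H^{-\beta}x_*(Ht).$$

Then $g^*\in\Sigma_{\mathbb R}$, $\|g^*\|=1$ and $g^*(0)=H^{-\beta}$. Let $g$ be admissible in (1), with $g(0)=r^\beta$ for some $r>0$. Then $g_{0,r}$ is admissible in (2), so

$$H^p\le\|g_{0,r}\|^2\le r^{-p}.$$

Thus $g(0)\le H^{-\beta}$. Equality forces $g_{0,r}=x_*$, that is, $g=g^*$. For every $\beta>0$, therefore, $g^*$ is the unique solution of (1). It is even and vanishes outside $[-C,C]$, where $C$ is the constant of Theorem 2.

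**Regression estimation.** A kernel estimator with bandwidth $b$ and kernel proportional to $g^*$ consequently uses, at a point $t$, only the observations within distance $Cb$ of $t$. This is the property that Leonov (1995, Section 4) invokes to treat the minimax Bahadur risk in the same way for $\beta\le1$ and for $\beta>1$.
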